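# Matching the Bayes-optimal policy in meta Bayesian optimization with an unknown Gaussian process prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Bayesian optimization replaces a hand-made Gaussian process prior with data from $N$ earlier functions. The regret bound of Wang, Kim and Kaelbling stops decreasing at a multiple of the noise level, and it does not say how much is lost by not knowing the prior. We determine this loss. For every prior on $M$ inputs, the expected simple regret of our algorithm exceeds that of the Bayes-optimal policy, with the same budget of $T$ distinct queries, by $O(\sqrt{T\log M/N})$. For the best-sample simple regret there is a second term, $O((\log M/N)^{1/4}\sqrt{\log T})$. Both rates are optimal in the worst case, including their logarithms. They hold when the noise level is known or one input is measured twice. Without any such information we still remove the noise floor. We also treat compact domains without known basis functions.

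## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by letting a prior, usually a Gaussian process (GP), decide where to evaluate. Given the prior and a budget of $T$ evaluations, there is a best possible strategy, the Bayes-optimal policy. In practice the prior is unknown, but evaluations of related functions are often available.

Wang, Kim and Kaelbling [1] analyzed this situation with $N$ training functions observed on $M$ inputs. Their main theorem bounds the best-sample simple regret, with high probability, by
$$\eta_T(N)\sqrt{O(\rho_T/T)+\sigma^2}.$$
Here $\rho_T$ is the maximum information gain, $\sigma$ is the noise level, and $\eta_T(N)$ tends to a positive constant. This bound stays above a multiple of $\sigma$ however large $N$ and $T$ are. Moreover, any bound expressed through $\rho_T$ can be far from what the prior allows, since $\rho_T$ ignores the mean function.

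In this paper, we ask how many training functions are needed to do as well as the Bayes-optimal policy of the true prior, whatever that prior is. A natural approach is to show that the estimated and true priors generate nearly the same observations. However, learning even one $T$-dimensional Gaussian in total variation takes order $T^2$ samples [8]. We show that order $T\log M$ training functions are necessary and sufficient.

Our algorithm describes a policy through standardized prediction errors, called innovations. In this description the values of all adaptive policies can be estimated at once. Held-out training functions then turn the online observations into innovations that are *exactly* independent and standard normal, so that no total variation error arises.

The contributions are (1) a regret bound for every prior, whose leading term is the Bayes-optimal regret with coefficient one; (2) lower bounds that match the remaining terms up to universal constants; and (3) an extension to compact domains that assumes only a modulus of continuity. The guarantees are statistical and hold in expectation. Like the Bayes-optimal policy, our algorithm solves a dynamic program that may take exponential time.

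## 2 Background and related work

**Meta BO** with an unrestricted GP prior was analyzed in [1] and again by Wang et al. [2]. These are the closest works. Both prove near-zero regret bounds on finite domains. On continuous domains, [1] needs known basis functions and [2] leaves the general case open. Lin et al. [3] prove that empirical GPs converge as $N\to\infty$. Our warm start is variance maximization [15], analyzed through the information gain of Srinivas et al. [14] as in [1].

**Sensitivity to the prior** was studied by Simchowitz et al. [4] and, for simple regret, by Azizi et al. [5]. They compare a sampling-based algorithm under an estimated prior with the same algorithm under the true prior. Their bounds scale with the total variation distance between the priors, and making it small takes order $M^2$ samples for a general Gaussian [8]. We compare with the optimal policy, and our dependence on $M$ is logarithmic.

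**Learning adaptive policies from samples** is possible for product distributions [6], but can take exponentially many samples under arbitrary correlations [7]. Our results show that arbitrary Gaussian correlations are much easier.

**Couplings and exact pivots** supply two of our ideas. Driving two Gaussian processes by the same innovations is the synchronous, or Knothe–Rosenblatt, coupling of adapted optimal transport [9]. That work fixes the order of the coordinates, whereas our order is adaptive and depends on the training data. Obtaining exact distributions from rotation invariance, when the covariance is unknown, is the principle behind rotation tests [10] and conditional knockoffs [11]. The proofs also use the Bartlett decomposition [18], an exponential-weights potential, and inequalities of Maurey [12] and Chatterjee [13].

## 3 Problem formulation and notations

The functions $f,f_1,\dots,f_N$ are independent draws from an unknown $GP(\mu,k)$. The training data are $\bar y_{ij}\sim\mathcal N(f_i(\bar x_j),\sigma^2)$ for all $i\in[N]$ and $j\in[M]$, where $\sigma>0$. An algorithm adaptively queries $x_1,\dots,x_T$, observes $y_t\sim\mathcal N(f(x_t),\sigma^2)$, and recommends an input $\hat x$. All noises are independent. The *best-sample simple regret* and the *simple regret* are
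$$r_T=\max_{x\in\mathfrak X}f(x)-\max_{t\in[T]}f(x_t),\qquad R_T=\max_{x\in\mathfrak X}f(x)-f(\hat x).$$
In each case we call the subtracted term the *payoff*.

Except in Sec. 4.2, $\mathfrak X$ is the list $[\bar x_j]_{j=1}^M$, each entry is queried at most once, and $2\le T\le M$. The restriction to distinct queries is implicit in [1], whose estimators invert a matrix that becomes singular after a repeat. Several entries may be copies of one input, with independent noises. Listing each input $T$ times therefore removes the restriction.

Our benchmarks $r_T^*$ and $R_T^*$ are the smallest values of $\mathbb E r_T$ and $\mathbb E R_T$ among all adaptive policies that know $\mu$, $k$ and $\sigma$.

**Notation.** Let $\Sigma=k(\mathfrak X)+\sigma^2I$, and let $c>0$ satisfy $c\ge\max_xk(x,x)$. Define
$$\rho_t=\max_{|S|=t}\tfrac12\log\det(I+\sigma^{-2}k(S)),\qquad \gamma_t=\frac{2c\rho_t}{t\log(1+c/\sigma^2)},\qquad \lambda_t^2=\gamma_t+\sigma^2,$$
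with $\gamma_0=c$. Thus $\lambda_T$ is the square-root factor in the bound of [1]. Our two rates are
$$\varepsilon=\sqrt{\frac{T\log M}{N}},\qquad \varepsilon'=\Big(\frac{\log M}{N}\Big)^{1/4}\sqrt{\log T}.$$
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The operator, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The conditional variance of entry $x$ given the entries $S$, under a covariance $\Sigma$, is $\Sigma(x\mid S)$. Finally, $\Psi(m,K)=\mathbb E\max_tX_t$ for $X\sim\mathcal N(m,K)$ in $\mathbb R^T$.

## 4 Meta BO and its theoretical guarantees

Split the training functions into parts I, II and III, each of size $n+1=\lfloor N/3\rfloor$. The algorithm spends $T_0\in\{0,\dots,T-1\}$ queries on an optional warm start and then follows a plan.

A *plan* $\pi$ is a sequence of measurable rules acting on real numbers $\xi_{T_0+1},\dots,\xi_T$. It chooses an unqueried $x_t$ from $\xi_{T_0+1},\dots,\xi_{t-1}$, and it chooses $\hat x$ from all the numbers. An agent who knows the prior can feed a plan the true *innovations*, obtained by subtracting from $y_t$ its predictive mean and dividing by its predictive standard deviation. Innovations and observations determine each other, so every deterministic continuation of the warm start is a plan. Let $J(\pi)$ be this agent's expected payoff given the warm-start observations.

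> **Algorithm 1: Meta BO through innovations**
>
> 1. Compute the sample covariance $\tilde\Sigma$ of part I. For $t=1,\dots,T_0$, query an unqueried $x_t$ that maximizes $\tilde\Sigma(x\mid x_1,\dots,x_{t-1})$.
> 2. From part II, find a plan $\hat\pi$ that maximizes the estimate $\hat J$ in Eq. (3).
> 3. Draw $\chi>0$ with $\chi^2\sim\chi^2_{n+1-T_0}$, independently of everything else.
> 4. For $t=T_0+1,\dots,T$, query the input chosen by $\hat\pi$, and compute $\xi_t$ from part III by Eq. (4).
> 5. Return the recommendation of $\hat\pi$.

We assume $N\ge C_0T\log M$ for a sufficiently large universal constant $C_0$. **All proofs are in the appendix.**

### 4.1 $\mathfrak X$ is a finite set

**Estimating GP parameters.** Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and unbiased sample covariance of part II. Let $\hat\sigma\ge0$ be either a supplied value of the noise level or any estimate computed from part I. A *path* is a sequence $\mathbf x=(x_1,\dots,x_T)$ of distinct entries that begins with the warm start. We cap the noise estimate by setting
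$$s=\min\Big\{\hat\sigma,\ 2\min_{\text{paths }\mathbf x}\|\hat\Sigma(\mathbf x)^{-1}\|^{-1/2}\Big\}.$$

**Constructing estimators of the posterior.** For a path $\mathbf x$, let $\hat\Sigma(\mathbf x)=\hat L\hat L^\top$ be the Cholesky factorization. A subscript $\circ$ denotes the part of a vector or matrix that belongs to the first $T_0$ queries. Complete the inputs of a plan to a vector $\xi\in\mathbb R^T$ by setting $\xi_\circ=\hat L_\circ^{-1}(y_\circ-\hat\mu(\mathbf x_\circ))$. We estimate the final posterior mean of $f$ and the final posterior covariance of $f(\mathbf x)$ by
$$\hat m(x)=\hat\mu(x)+(\hat\Sigma-s^2I)(x,\mathbf x)\,\hat L^{-\top}\xi,\qquad \hat\Gamma=s^2I-s^4\hat\Sigma(\mathbf x)^{-1}.\tag{1}$$
The matrix $\hat\Gamma$ may be indefinite, so we use the following substitute for $\Psi$:
$$\bar\Psi(m,\hat\Gamma)=\inf_{K_+,K_-\succeq0}\Big\{\Psi(m,K_+)+2\sqrt{\|K_+-K_--\hat\Gamma\|_{\max}\log T}\Big\}.\tag{2}$$
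Let $\mathbb E_\xi$ average over independent standard normal $\xi_{T_0+1},\dots,\xi_T$, with $\mathbf x$ and $\hat x$ chosen by $\pi$. Define
$$\hat J(\pi)=\mathbb E_\xi\,\hat m(\hat x)\ \text{ for }R_T,\qquad \hat J(\pi)=\mathbb E_\xi\,\bar\Psi(\hat m(\mathbf x),\hat\Gamma)\ \text{ for }r_T.\tag{3}$$
Each step has finitely many actions, so backward induction gives a measurable maximizer $\hat\pi$. Put
$$\Delta_R=\sqrt{\log T}\;\mathbb E|\hat\sigma-\sigma|,\qquad \Delta_r=\sigma\varepsilon'+\sqrt{\log T}\;\mathbb E\sqrt{|\hat\sigma^2-\sigma^2|}.$$

**Lemma 1.** *With $\Delta=\Delta_R$ for the simple regret and $\Delta=\Delta_r$ for the best-sample simple regret,*
$$\mathbb E\sup_\pi|\hat J(\pi)-J(\pi)|\lesssim\lambda_{T_0}\varepsilon+\Delta.$$

**Constructing exact innovations.** After querying $x_t$, form $Y_t\in\mathbb R^{n+2}$ from $y_t$, placed first, and the $n+1$ observations of $x_t$ in part III. Apply Gram–Schmidt to $\mathbf 1,Y_1,Y_2,\dots$ to obtain $o_0,o_1,o_2,\dots$. Writing $o_t(1)$ for the first coordinate, set
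$$h=\sum_{j=0}^{T_0}o_j(1)^2,\qquad \xi_t=\frac{\chi\,o_t(1)}{\sqrt{1-h}}\quad(t>T_0).\tag{4}$$

**Lemma 2.** *Given parts I and II and the warm-start observations, the numbers $\xi_t$ in Eq. (4) are independent and standard normal. The payoff of Algorithm 1 satisfies $|\mathbb E[\mathrm{payoff}]-\mathbb EJ(\hat\pi)|\lesssim\lambda_{T_0}\varepsilon$.*

**Regret bounds.** The two lemmas give our main result.

**Theorem 3.** *Let $N\ge C_0T\log M$. For every $\mu$, $k$ and $\sigma$, Algorithm 1, run with the corresponding objective in Eq. (3), satisfies*
$$\mathbb ER_T\le R^*_{T-T_0}+C(\lambda_{T_0}\varepsilon+\Delta_R),\qquad \mathbb Er_T\le r^*_{T-T_0}+C(\lambda_{T_0}\varepsilon+\Delta_r),$$
*where $C$ is universal. In particular, for $T_0=0$ and $\hat\sigma=\sigma$,*
$$\mathbb ER_T-R_T^*\lesssim\sqrt{c+\sigma^2}\,\varepsilon,\qquad \mathbb Er_T-r_T^*\lesssim\sqrt{c+\sigma^2}\,\varepsilon+\sigma\varepsilon'.\tag{5}$$

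The law of the training data depends on $k$ and $\sigma$ only through $\Sigma$, so $\sigma$ is not identifiable in general. The next result covers an unknown noise level.

**Corollary 4.** *Let $N\ge C_0T\log M$, and let $\mu$, $k$ and $\sigma$ all be unknown.*

*(i) If some input is listed twice, there is an estimator $\hat\sigma$ for which Eq. (5) holds.*

*(ii) In general, let $\underline\gamma=\min\{\gamma_t:1\le t\le\min(M,n/2)\}$. There is an estimator $\hat\sigma$ for which*
$$\mathbb Er_T\le r^*_{T-T_0}+C\Big(\lambda_{T_0}\varepsilon+\sigma\varepsilon'+\sqrt{\underline\gamma\log T}\Big).$$
*For $T_0=\lfloor T/2\rfloor$, this implies $\mathbb Er_T\lesssim\sqrt{\gamma_T\log M}+\sigma(\varepsilon+\varepsilon')$.*

Part (ii) uses only the information available in [1], and the coefficient of $\sigma$ now tends to zero as $N$ grows.

The factor $\sqrt{\log M}$ in the last bound cannot be dropped. If the values $f(x)$ are independent standard normals, then $\gamma_T$ and the law of $\max_tf(x_t)$ do not depend on $M$, while $\max_xf(x)$ grows like $\sqrt{2\log M}$. The explicit GP-UCB constant in [1] lacks this factor because its proof applies a fixed-input tail bound at the random maximizer.

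### 4.2 $\mathfrak X\subset\mathbb R^d$ is compact

Let $\mathfrak X\subset[0,1]^d$ be compact. Assume that $f$ has continuous sample paths and that, for a known $\alpha\in(0,1]$ and an unknown $B$,
$$\mathbb E\sup_{\|x-x'\|_\infty\le u}|f(x)-f(x')|^2\le B^2u^{2\alpha}\qquad(0<u\le1).$$
Divide $[0,1]^d$ into $\lceil N^{1/(2\alpha)}\rceil^d$ equal cubes. The training design takes one point of $\mathfrak X$ from each cube that meets $\mathfrak X$, and lists it $T$ times. The benchmarks $R_T^{**}$ and $r_T^{**}$ are the optimal expected regrets of policies that know the prior and may query anywhere in $\mathfrak X$, with repeats.

**Theorem 5.** *Let $\ell=3(d/\alpha)\log N$, and suppose $N\ge T\ge2$ and $N\ge C_0T\ell$. With $T_0=0$ and the noise estimator of Corollary 4(i),*
$$\mathbb ER_T-R_T^{**}\lesssim\sqrt{\frac{(c+\sigma^2)T\ell}{N}}+B\Big(1+\frac B\sigma\Big)\sqrt{\frac TN}.$$
*The same bound holds for $\mathbb Er_T-r_T^{**}$ after adding $\sigma(\ell/N)^{1/4}\sqrt{\log T}$.*

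### 4.3 Bounding the excess regret from below

The rates cannot be improved, even by an algorithm that has more freedom than the benchmark.

**Theorem 6.** *There is a universal $C_1$ with the following property. Let $T\ge2$, $M\ge T^{C_1}$ and $N\ge T\log M$. Every algorithm that knows $\sigma$ and makes $2T$ queries, with repeats allowed, satisfies*
$$\sup\,(\mathbb ER_{2T}-R_T^*)\gtrsim\sigma\varepsilon,\qquad \sup\,(\mathbb Er_{2T}-r_T^*)\gtrsim\sigma(\varepsilon+\varepsilon').$$
*The suprema are over priors on $M$ inputs with $\max_xk(x,x)\le\sigma^2$.*

On this class, when the conditions of Theorems 3 and 6 both hold, the minimax cost of not knowing the prior is $\Theta(\sigma\varepsilon)$ for the simple regret and $\Theta(\sigma(\varepsilon+\varepsilon'))$ for the best-sample simple regret.

## 5 Conclusion

Meta BO can match the Bayes-optimal policy of an arbitrary GP prior, to any fixed accuracy, from order $T\log M$ training functions. We determined the worst-case order of the excess regret for both criteria of [1] and removed the noise floor from its bound.

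## References

[1] Z. Wang, B. Kim and L. P. Kaelbling. Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. *NeurIPS*, 2018.

[2] Z. Wang, G. E. Dahl, K. Swersky, C. Lee, Z. Nado, J. Gilmer, J. Snoek and Z. Ghahramani. Pre-trained Gaussian processes for Bayesian optimization. *JMLR* 25, 2024.

[3] J. A. Lin, S. Ament, L. C. Tiao, D. Eriksson, M. Balandat and E. Bakshy. Empirical Gaussian processes. arXiv:2602.12082.

[4] M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík and R. E. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

[5] M. Azizi, B. Kveton, M. Ghavamzadeh and S. Katariya. Meta-learning for simple regret minimization. arXiv:2202.12888.

[6] C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. arXiv:1911.11936.

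[7] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang. Pandora's box with correlations: learning and approximation. *FOCS*, 2020.

[8] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14, 2020.

[9] M. Gunasingam and T.-K. L. Wong. Adapted optimal transport between Gaussian processes in discrete time. arXiv:2404.06625.

[10] Ø. Langsrud. Rotation tests. *Stat. Comput.* 15, 2005.

[11] D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48, 2020.

[12] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.

[13] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[14] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

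[15] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[16] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[18] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, 3rd edition, 2003.

## A Discussions and caveats

**Relation to [1].** Our bounds concern a new algorithm and hold in expectation. We need $N\ge C_0T\log M$, whereas [1] asks for $N\ge T+O(\log(1/\delta))$. Theorem 6 shows that the factor $\log M$ is necessary for approaching the Bayes-optimal regret.

**Computation.** If step 2 finds a plan whose estimated value is within $\delta$ of the maximum, the regret bounds increase by $\delta$.

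**Scope.** The lower bounds match Eq. (5) when $c/\sigma^2$ is a constant that is at least one and $M\ge T^{C_1}$. We do not claim optimality in other regimes or for Theorem 5. A comparison with policies that repeat queries requires replicated training data.

## B Proofs for Section 4.1

### B.1 Standard facts

**(F1)** [16] Suppose $\mathbb Ee^{uX_i}\le e^{u^2\alpha^2/2}$ for all real $u$ and all $i\in[p]$. Then $\mathbb E\max_i|X_i|\le\alpha\sqrt{2\log 2p}$, $\mathbb Ee^{X_i^2/(4\alpha^2)}\le\sqrt2$, $\mathbb EX_i^2\le\alpha^2$, and $\mathbb E\max_iX_i^2\lesssim\alpha^2\log2p$. The hypothesis holds for centered $\alpha$-Lipschitz functions of a standard Gaussian vector.

In particular, since $\sqrt{j-1}\le\mathbb E\chi_j\le\sqrt j$, the maximum of at most $2M^2$ variables $|\chi_j^2/j-1|$ with $j\ge n/2$ has expectation $\lesssim\sqrt{\log M/n}$. We also use Jensen's inequality in the form $\mathbb E\max_iY_i\le\log\sum_i\mathbb Ee^{Y_i}$.

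**(F2)** [17] For $p\le n$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

**(F3)** [12] If $g$ is standard Gaussian and $\mathcal K$ is closed, then $\mathbb Ee^{\operatorname{dist}(g,\mathcal K)^2/4}\le1/\Pr[g\in\mathcal K]$. The same holds for a centered Gaussian with covariance $\preceq I$, since it is the image of a standard one under a contraction.

**(F4)** [13, Theorem 1.2] For $K,K'\succeq0$, we have $|\Psi(m,K)-\Psi(m,K')|\le2\sqrt{\|K-K'\|_{\max}\log T}$.

**(F5)** Let $Z$ be standard Gaussian. Let $v_1,v_2,\dots$ be orthonormal, with $v_t$ a function of $\xi_j=\langle v_j,Z\rangle$ for $j<t$. By induction, the $\xi_t$ are independent standard normals, and given them, $Z-\sum_tv_t\xi_t\sim\mathcal N(0,I-\sum_tv_tv_t^\top)$.

**(F6)** [14, 1] Let $k_{j-1}$ be the posterior variance of $f$ after $j-1$ queries. Distinct queries $x_1,\dots,x_t$ satisfy $\min_{j\le t}k_{j-1}(x_j)\le\gamma_t$. Indeed, $\sum_j\log(1+k_{j-1}(x_j)/\sigma^2)\le2\rho_t$, and $u\le c\log(1+u/\sigma^2)/\log(1+c/\sigma^2)$ on $[0,c]$.

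### B.2 Representation and warm start

Each entry is queried at most once, so we may draw all its potential observations in advance. For a standard Gaussian $Z\in\mathbb R^{2M}$, write
$$f(x)=\mu(x)+\langle\phi_x,Z\rangle,\qquad y(x)=\mu(x)+\langle a_x,Z\rangle,\qquad a_x=\phi_x+\sigma e_x.$$
The $e_x$ are orthonormal and orthogonal to every $\phi_{x'}$. The training functions use independent copies of $Z$.

For a path, let $A$ have columns $a_{x_t}$, and let $A=VL^\top$ be its Gram–Schmidt factorization. The column $v_t$ of $V$ depends only on $x_1,\dots,x_t$, and the true innovation is $\langle v_t,Z\rangle$. Let $P_t$ project onto the span of $v_1,\dots,v_t$. Put $P_\circ=P_{T_0}$, $P_\perp=I-P_\circ$ and
$$\Lambda=\max_x\|P_\perp a_x\|.$$
An entry outside the warm start has $\|P_\perp a_x\|^2=\|P_\perp\phi_x\|^2+\sigma^2$. An entry inside it has $P_\perp\phi_x=-\sigma P_\perp e_x$. Hence $\sigma\le\Lambda$ and $\max_x\|P_\perp\phi_x\|\le\Lambda$.

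**Lemma 7.** $\mathbb E\Lambda\le2e\lambda_{T_0}$.

*Proof.* The case $T_0=0$ is immediate. Otherwise, for fixed distinct $z_1,\dots,z_t$, the ratio $\tilde\Sigma(z_t\mid z_{<t})/\Sigma(z_t\mid z_{<t})$ has law $\chi^2_{n-t+1}/n$ [18]. There are at most $M^T$ such ratios with $t\le T_0$. Let $\zeta_+$ be the largest and $\zeta_-$ the smallest.

Take $p=\lceil T\log M\rceil$. We have $\mathbb E(\chi_j^2)^p\le(j+2p)^p$ and $\mathbb E(\chi_j^2)^{-p}\le(j-2p)^{-p}$. For large $C_0$, the moments of order $\pm p$ of each ratio are therefore at most $2^p$. It follows that $\mathbb E\zeta_+$ and $\mathbb E\zeta_-^{-1}$ are at most $2M^{T/p}\le2e$.

Let $x$ attain $\Lambda$. It lies outside the warm start, so for every $t\le T_0$ the selection rule gives
$$\Lambda^2\le\Sigma(x\mid x_{<t})\le\frac{\zeta_+}{\zeta_-}\Sigma(x_t\mid x_{<t})=\frac{\zeta_+}{\zeta_-}\big(k_{t-1}(x_t)+\sigma^2\big).$$
Apply (F6) and Cauchy–Schwarz. ∎

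In Secs. B.3–B.5 we condition on part I, so that $P_\circ$, $\Lambda$ and $\hat\sigma$ are fixed. We prove bounds in terms of $\Lambda$ and then average them using Lemma 7.

### B.3 Adaptive sums

Let $\mathcal W$ consist of the vectors $P_\perp a_x/\Lambda$, $P_\perp\phi_x/\Lambda$ and $e_x$. It has at most $3M$ elements, each of norm at most one. An *array* is a family $d_t(\mathbf x)$, for $T_0<t\le T$, in which $d_t$ depends on the path only through $x_1,\dots,x_t$. For a vector array define the seminorm
$$\|d\|_*=\sup_{\pi,\theta}\ \mathbb E_\xi\max_{w\in\mathcal W}\Big|\sum_{t>T_0}\theta_t\langle w,d_t\rangle\xi_t\Big|,$$
where $\theta$ ranges over scalar arrays with values in $[-1,1]$. For a random array, the supremum is taken after the array is realized.

Suppose that $d=d'+d''$, where $\sum_t\langle w,d_t'\rangle^2\le\alpha^2$ and $\sum_t\|d_t''\|^2\le\beta^2$ for all paths and all $w\in\mathcal W$. Then
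$$\|d\|_*\le\alpha\sqrt{\min\{T,\,2\log6M\}}+\beta.\tag{6}$$
To see this, note that under any plan the coefficient of $\xi_t$ is determined by the earlier $\xi_j$. Each sum involving $d'$ therefore satisfies the hypothesis of (F1). By Cauchy–Schwarz, it is also at most $\alpha(\sum_t\xi_t^2)^{1/2}$. Finally, $\mathbb E_\xi\|\sum_t\theta_td_t''\xi_t\|^2\le\beta^2$, because martingale increments are orthogonal.

The next lemma saves a factor $\sqrt{\log M}$ over a direct union bound.

**Lemma 8.** *Let $g$ be a random array. Suppose that for each fixed path and each $t$ there is a sigma-field that makes the earlier $g_j$ measurable, and given which $g_t$ is centered Gaussian with covariance $\preceq I$. Then $\mathbb E\|g\|_*\lesssim\sqrt{T\log M}$.*

*Proof.* Define an array $g'$ recursively. Let $p_t$ be the probability vector on $\mathcal W$ proportional to $\exp(\frac14\sum_{j<t}\langle w,g_j'\rangle^2)$. Let $g_t'$ be the point nearest to $g_t$ in the closed convex set
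$$\mathcal K_t=\Big\{u:\ \sum_wp_t(w)e^{\langle w,u\rangle^2/4}\le3\Big\}.$$
The potential $\sum_w\exp(\frac14\sum_{j\le t}\langle w,g_j'\rangle^2)$ grows by a factor of at most 3 at each step. Hence, for all paths and all $w$,
$$\sum_t\langle w,g_t'\rangle^2\le4(\log3M+T\log3).$$

Fix a path. By (F1) and Markov's inequality, $g_t\in\mathcal K_t$ with conditional probability at least $1-\sqrt2/3>1/2$. Applying (F3) conditionally, from the last step to the first, gives $\mathbb E\exp(\frac14\sum_t\|g_t-g_t'\|^2)\le2^T$. There are at most $M^T$ paths, so
$$\mathbb E\max_{\mathbf x}\sum_t\|g_t-g_t'\|^2\le4T\log2M.$$
Now use Eq. (6) and $(T+\log M)\min\{T,\log M\}\le2T\log M$. ∎

An orthogonal transformation of the rows of part II gives
$$\hat\mu(x)=\mu(x)+\langle a_x,\bar Z\rangle,\qquad\hat\Sigma(x,x')=\langle Ga_x,Ga_{x'}\rangle/n.$$
Here $G$ is an $n\times2M$ standard Gaussian matrix, $\bar Z\sim\mathcal N(0,I/(n+1))$, and $G,\bar Z,Z$ are independent. For a path, Gram–Schmidt gives $GA=\sqrt n\,Q\hat L^\top$. Define
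$$\hat V=G^\top Q/\sqrt n,\qquad\check V=A\hat L^{-\top}.$$
Their columns $\hat v_t$ and $\check v_t$ depend on the path only through $x_1,\dots,x_t$.

Let $\Pi$ project onto the span of the $a_{x_t}$ and $e_{x_t}$, which has dimension at most $2T$. Put $H=\Pi(G^\top G/n-I)\Pi$, and let $\mathcal E$ be the event that $\|H\|\le1/2$ for every path. For large $C_0$, (F2) with $u=\sqrt n/10$ gives
$$\Pr[\mathcal E^c]\le2M^Te^{-n/200}\lesssim1/n.\tag{7}$$

**Lemma 9.** *We have $P_\circ\hat v_t=0$ for $t>T_0$. Moreover, $\mathbb E\|\hat v-v\|_*\lesssim\varepsilon$ and $\mathbb E[1_{\mathcal E}\|\check v-v\|_*]\lesssim\varepsilon$.*

*Proof.* Fix a path. The columns $q_t$ of $Q$ are also the Gram–Schmidt vectors of $Gv_1,\dots,Gv_T$. Put $b_t=\langle Gv_t,q_t\rangle/\sqrt n$. The variables $\sqrt n\,b_t$ are independent, with laws $\chi_{n-t+1}$. Thus $|\mathbb Eb_t-1|\le T/n$, and (F1) gives
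$$\mathbb E\exp\Big(\frac n4\sum_t(b_t-\mathbb Eb_t)^2\Big)\le2^T.$$
Consequently $\mathbb E\max_{\mathbf x}\sum_t(b_t-\mathbb Eb_t)^2\le4T\log(2M)/n$. Apply Eq. (6) with $d_t'=(\mathbb Eb_t-1)v_t$ and $d_t''=(b_t-\mathbb Eb_t)v_t$. This yields
$$\mathbb E\|(b-1)v\|_*\lesssim\varepsilon.\tag{8}$$

Since $q_t\perp Gv_j$ for $j<t$,
$$\hat v_t=b_tv_t+g_t/\sqrt n,\qquad g_t=(I-P_t)G^\top q_t.$$
This proves the first claim. Given $GP_t$, the vectors $(I-P_t)G^\top q_j$ for $j\le t$ are independent with law $\mathcal N(0,I-P_t)$. Those with $j<t$, together with $GP_t$, determine the earlier $g_j$. Lemma 8 therefore applies to $g$, and Eq. (8) gives the second claim.

Let $V_{<t}$ consist of the first $t-1$ columns of $V$, and let $+$ denote the pseudoinverse. The vector $\check v_t$ is the unique element of the range of $P_t$ with $G\check v_t=\sqrt n\,q_t$. Hence
$$\check v_t-v_t=-b_t^{-1}\big[(b_t-1)v_t+\kappa_t\check g_t\big],$$
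where $\kappa_t=\|(GV_{<t})^+\|$ and $\check g_t=\kappa_t^{-1}V_{<t}(GV_{<t})^+Gv_t$. For $t=1$, set both to zero.

Given $GV_{<t}$, the earlier $\check g_j$ are fixed and $\check g_t$ is centered Gaussian with covariance $\preceq I$. So Lemma 8 applies to $\check g$. On $\mathcal E$ we have $b_t^{-1}\le\sqrt2$ and $\kappa_t\le\sqrt{2/n}$. The seminorm allows arbitrary bounded multipliers, so on $\mathcal E$,
$$\|\check v-v\|_*\le\sqrt2\,\|(b-1)v\|_*+2\|\check g\|_*/\sqrt n.$$
Taking expectations proves the third claim. ∎

### B.4 Proof of Lemma 1

Let $F$ have columns $e_{x_t}$, and put $R=(I-P_T)F$. By (F5), the true final posterior has mean and covariance
$$m(x)=\mu(x)+\Big\langle\phi_x,\ P_\circ Z+\sum_{t>T_0}v_t\xi_t\Big\rangle,\qquad\Gamma=\sigma^2R^\top R.$$
Thus $J(\pi)$ equals $\mathbb E_\xi m(\hat x)$ or $\mathbb E_\xi\Psi(m(\mathbf x),\Gamma)$, according to the payoff.

The definition of $s$ ensures that $s\|\hat L^{-1}\|\le2$ always. On $\mathcal E$ we have $\hat\Sigma(\mathbf x)\succeq\Sigma(\mathbf x)/2\succeq\sigma^2I/2$. On that event, therefore, $\sigma\|\hat L^{-1}\|\le\sqrt2$, the cap exceeds $\sigma$, and $s$ lies between $\sigma$ and $\hat\sigma$.

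**Lemma 10.** $\mathbb E\big[1_{\mathcal E}\sup_\pi\mathbb E_\xi\|\hat m-m\|_\infty\big]\lesssim\Lambda\varepsilon+|\hat\sigma-\sigma|\sqrt{\log T}$.

*Proof.* We have $\hat\Sigma(x,\mathbf x)\hat L^{-\top}=a_x^\top\hat V$ and $\sigma I(x,\mathbf x)=e_x^\top A$. Substituting these in Eq. (1) gives
$$\begin{aligned}\hat m(x)-m(x)={}&\langle a_x,u_1\rangle-\sigma\langle e_x,u_2\rangle\\&+\sum_{t>T_0}\big(\langle a_x,\hat v_t-v_t\rangle-\sigma\langle e_x,\check v_t-v_t\rangle\big)\xi_t\\&+(\sigma^2-s^2)I(x,\mathbf x)\hat L^{-\top}\xi,\end{aligned}$$
where $u_1=\bar Z+\hat V_\circ\xi_\circ-P_\circ Z$ and $u_2=\check V_\circ\xi_\circ-P_\circ Z$. By Lemma 9, the second line contributes $\lesssim\Lambda\varepsilon$.

The first line does not depend on the plan. Put $W_\circ=V_\circ^\top G^\top GV_\circ/n$ and $z=V_\circ^\top(Z-\bar Z)$. Then $z$ is centered Gaussian, has covariance $\preceq2I$, and is independent of $G$. Since $\hat\Sigma(\mathbf x_\circ)=L_\circ W_\circ L_\circ^\top$ and $\xi_\circ=\hat L_\circ^{-1}L_\circ z$,
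$$\check V_\circ\xi_\circ=V_\circ W_\circ^{-1}z,\qquad P_\circ\hat V_\circ\xi_\circ=V_\circ z,\qquad\|\xi_\circ\|^2=z^\top W_\circ^{-1}z.$$
The inverse Wishart mean is $\mathbb EW_\circ^{-1}=nI/(n-T_0-1)$, so $\mathbb E\|\xi_\circ\|^2\lesssim T$.

It follows that $u_1=P_\perp(\bar Z+G^\top Q_\circ\xi_\circ/\sqrt n)$. Given $GP_\circ$, $P_\circ\bar Z$ and $P_\circ Z$, this vector is centered Gaussian with covariance $(\frac1{n+1}+\frac{\|\xi_\circ\|^2}n)P_\perp$. By (F1),
$$\mathbb E\max_x\langle a_x,u_1\rangle^2\lesssim\Lambda^2\varepsilon^2.\tag{9}$$
Next, $u_2=V_\circ(W_\circ^{-1}-I)z-P_\circ\bar Z$. On $\mathcal E$ we have $\|W_\circ^{-1}-I\|\le2\|W_\circ-I\|$, and (F2) gives $\mathbb E\|W_\circ-I\|\lesssim\sqrt{T/n}$. Applying (F1) given $G$ shows that $\mathbb E[1_{\mathcal E}\max_x|\langle e_x,u_2\rangle|]\lesssim\varepsilon$.

The third line vanishes off the path. At $x=x_j$ it equals $(\sigma^2-s^2)\sum_t(\hat L^{-1})_{tj}\xi_t$. On $\mathcal E$ its coefficient vector has norm at most
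$$|\sigma-s|\,(\sigma+s)\|\hat L^{-1}\|\le4|\hat\sigma-\sigma|.$$
Row $t$ of $\hat L^{-1}$ depends only on $x_1,\dots,x_t$, so under any plan the terms with $t>T_0$ form a martingale satisfying (F1). The terms with $t\le T_0$ do not depend on the plan. Given $G$ in $\mathcal E$, the vector $\xi_\circ$ is centered Gaussian with covariance $\preceq4I$. Applying (F1) over $j\in[T]$ to both parts gives a contribution $\lesssim|\hat\sigma-\sigma|\sqrt{\log T}$. ∎

**Lemma 11.** *If $K_+,K_-\succeq0$ and $\|K_+-K_--\hat\Gamma\|_{\max}\le\delta$, then for every $u\in\mathbb R^T$,*
$$|\bar\Psi(u,\hat\Gamma)-\Psi(u,K_+)|\le\Psi(0,K_-)+2\sqrt{\delta\log T}.$$

*Proof.* For the upper bound on $\bar\Psi$, use $(K_+,K_-)$ in Eq. (2). For the lower bound, take any pair $K_+',K_-'\succeq0$ and put $\delta'=\|K_+'-K_-'-\hat\Gamma\|_{\max}$. Jensen's inequality, (F4), and subadditivity of the maximum give, in turn,
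$$\begin{aligned}\Psi(u,K_+)&\le\Psi(u,K_++K_-')\\&\le\Psi(u,K_+'+K_-)+2\sqrt{(\delta+\delta')\log T}\\&\le\Psi(u,K_+')+2\sqrt{\delta'\log T}+\Psi(0,K_-)+2\sqrt{\delta\log T}.\end{aligned}$$
Take the infimum over $(K_+',K_-')$. ∎

**Lemma 12.** $\mathbb E\big[1_{\mathcal E}\sup_{\mathbf x,u}|\bar\Psi(u,\hat\Gamma)-\Psi(u,\Gamma)|\big]\lesssim\sigma(\varepsilon+\varepsilon')+\sqrt{|\hat\sigma^2-\sigma^2|\log T}$.

*Proof.* Work on $\mathcal E$, fix a path, and put $P=P_T$ and $W=I+V^\top HV$. Since $F^\top V=\sigma L^{-\top}$, we have $\sigma^2\hat\Sigma(\mathbf x)^{-1}=F^\top VW^{-1}V^\top F$. Define
$$D_1=W^{-1/2}V^\top HPF,\qquad D_2=H(F-R/2).$$
Use first $W^{-1}=I-(W-I)+(W-I)W^{-1}(W-I)$ and then $PF=F-R$. This gives
$$\begin{aligned}I-\sigma^2\hat\Sigma(\mathbf x)^{-1}&=R^\top R+F^\top PHPF-D_1^\top D_1\\&=(R-D_2)^\top(R-D_2)-D_1^\top D_1-D_2^\top D_2+F^\top HF.\end{aligned}$$
The entries of $F^\top HF$ are bounded in absolute value by $\zeta=\max_{x,x'}|\langle Ge_x,Ge_{x'}\rangle/n-1_{x=x'}|$. By polarization and (F1), $\mathbb E\zeta\lesssim\sqrt{\log M/n}$.

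The matrix $\hat\Gamma$ differs from $\sigma^2(I-\sigma^2\hat\Sigma(\mathbf x)^{-1})$ by $(s^2-\sigma^2)(I-(s^2+\sigma^2)\hat\Sigma(\mathbf x)^{-1})$, whose norm is at most $5|\hat\sigma^2-\sigma^2|$. Thus Lemma 11 applies with
$$K_+=\sigma^2(R-D_2)^\top(R-D_2),\quad K_-=\sigma^2(D_1^\top D_1+D_2^\top D_2),\quad\delta=\sigma^2\zeta+5|\hat\sigma^2-\sigma^2|.$$
Let $\omega(D)=\mathbb E_g\|D^\top g\|_\infty$ for a standard Gaussian $g$. Coupling through a common $g$ shows that $|\Psi(u,K_+)-\Psi(u,\Gamma)|\le\sigma\omega(D_2)$. Therefore
$$|\bar\Psi(u,\hat\Gamma)-\Psi(u,\Gamma)|\le\sigma\omega(D_1)+2\sigma\omega(D_2)+2\sqrt{\delta\log T}.$$

It remains to show that $\mathbb E[1_{\mathcal E}\max_{\mathbf x}\omega(D_i)]\lesssim\varepsilon$. Each $D_i$ has the form $XHY$ with $\|X\|\le\sqrt2$ and $\|Y\|\le1$. Hence every splitting $H=H'+H''$ gives
$$\omega(D_i)\lesssim\|H'\|\sqrt{\log T}+\|H''\|_F.$$
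Let $G_{\mathbf x}$ be the restriction of $G$ to the range of $\Pi$. Let $\mathcal K$ be the set of matrices of this size whose singular values lie within $3\sqrt T$ of $\sqrt n$. By (F2), $\Pr[G_{\mathbf x}\in\mathcal K]\ge1/2$. Write $G_{\mathbf x}=G_1+G_2$, where $G_1$ is a nearest point of $\mathcal K$ in Frobenius norm. By (F3),
$$\mathbb E\max_{\mathbf x}\|G_2\|_F^2\le4\log(2M^T).$$
On the range of $\Pi$, take $H'=G_1^\top G_1/n-I$ and $H''=(G_1^\top G_2+G_2^\top G_{\mathbf x})/n$. Then $\|H'\|\lesssim\sqrt{T/n}$, and on $\mathcal E$ we have $\|H''\|_F\lesssim\|G_2\|_F/\sqrt n$. Since $T\le M$, the claim follows. ∎

*Proof of Lemma 1.* The function $\bar\Psi$ is 1-Lipschitz in its first argument for the supremum norm. So Lemmas 10 and 12 give the required bound on $\mathcal E$.

For $\mathcal E^c$, we compare both $J$ and $\hat J$ with the expected payoff obtained by replacing $f$ with $m_0(x)=\mu(x)+\langle a_x,P_\circ Z\rangle$ along the same paths. We have $f(x)-m_0(x)=\langle P_\perp a_x-\sigma e_x,Z\rangle$, so $\mathbb E\|f-m_0\|_\infty^2\lesssim\Lambda^2\log M$.

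Let $\hat\Lambda=\max_x\|GP_\perp a_x\|/\sqrt n$. It is independent of $\xi_\circ$, and (F1) gives $\mathbb E\hat\Lambda^2\lesssim\Lambda^2$. By Bessel's inequality, $\sum_{t>T_0}\langle a_x,\hat v_t\rangle^2\le\hat\Lambda^2$. Also, $s\le2\hat L_{TT}\le2\hat\Lambda$ because $T>T_0$. Consequently, on every path,
$$\|\hat m-m_0\|_\infty\le\max_x|\langle a_x,u_1\rangle|+5\hat\Lambda\|\xi\|.$$
Jensen's inequality and the choice $K_+=s^2I$, $K_-=s^4\hat\Sigma(\mathbf x)^{-1}$ in Eq. (2) show that
$$0\le\bar\Psi(u,\hat\Gamma)-\max_tu_t\le s\sqrt{2\log2T}.$$
Together with Eq. (9), these bounds give $\mathbb E\sup_\pi|\hat J-J|^2\lesssim\Lambda^2T\log M$. By Cauchy–Schwarz and Eq. (7), the event $\mathcal E^c$ contributes $\lesssim\Lambda\varepsilon$. Averaging over part I completes the proof. ∎

### B.5 Proof of Lemma 2

**Removing the mean and the warm start.** Let $\mathbf Z$ be the matrix whose first row is $Z^\top$ and whose other $n+1$ rows are the latent vectors of part III. Then $Y_t=\mu(x_t)\mathbf 1+\mathbf Za_{x_t}$.

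The number $h$ is the first diagonal entry of the projection onto the span of $\mathbf 1,Y_1,\dots,Y_{T_0}$. These vectors almost surely remain linearly independent when their first coordinate is deleted, so $h<1$. The rows are exchangeable, so $\mathbb Eh=(T_0+1)/(n+2)$.

Now condition also on part II and on $\mathbf ZP_\circ$. This fixes $\hat\pi$, $h$ and $P_\circ Z$. Put $n'=n+1-T_0$, and let $\iota$ denote the first coordinate vector in any dimension. Choose an $n'\times(n+2)$ matrix $U$ whose rows form an orthonormal basis of $\{o_0,\dots,o_{T_0}\}^\perp$, with $U\iota=\sqrt{1-h}\,\iota$.

The matrix $\tilde G=U\mathbf ZP_\perp$ has independent $\mathcal N(0,P_\perp)$ rows, and $UY_t=\tilde Ga_{x_t}$. Decomposing $\iota$ along the row space of $U$ and its complement gives
$$P_\perp Z=\sqrt{1-h}\,\tilde G^\top\iota+\sqrt h\,Z',\qquad Z'\sim\mathcal N(0,P_\perp).\tag{10}$$

**Exactness of the innovations.** Let $O$ be an independent, uniformly distributed orthogonal $n'\times n'$ matrix. Put $G'=O^\top\tilde G$ and $\eta=\chi O^\top\iota$. By rotation invariance, $G'$ has the law of $\tilde G$ and is independent of $\eta\sim\mathcal N(0,I_{n'})$.

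For $t>T_0$, let $q_t'$ be the Gram–Schmidt vectors of $G'a_{x_{T_0+1}},G'a_{x_{T_0+2}},\dots$. Then $Uo_t=Oq_t'$, and Eq. (4) becomes
$$\xi_t=\chi\langle\iota,Oq_t'\rangle=\langle\eta,q_t'\rangle.$$
Given $G'$, the vector $q_t'$ is a function of the earlier $\xi_j$. By (F5), the $\xi_t$ are independent standard normals, and they are independent of $G'$. This proves the first claim.

**Coupling with the informed agent.** Let $u=\eta-\sum_tq_t'\xi_t$. Given $G'$ and $\xi$, it has law $\mathcal N(0,I-\sum_tq_t'q_t'^\top)$. Conditioning on $\xi$ fixes the path, and this law then depends on $G'$ only through $G'P_T$. Hence, given $\xi$, the matrix $G'(I-P_T)$ is independent of $u$. Since $u$ is orthogonal to the columns of $G'P_T$,
$$G'^\top u=\|u\|Z'',\qquad\text{where }Z''\sim\mathcal N(0,I-P_T)\text{ given }(\xi,u).$$
Define
$$Z^\star=P_\circ Z+\sum_{t>T_0}v_t\xi_t+Z'',\qquad f^\star(x)=\mu(x)+\langle\phi_x,Z^\star\rangle.$$
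By (F5), the function $f^\star$, the path and the recommendation have exactly the joint law produced by an informed agent who runs $\hat\pi$. Their conditional expected payoff is $J(\hat\pi)$. It therefore suffices to prove $\mathbb E\|f-f^\star\|_\infty\lesssim\Lambda\varepsilon$.

Put $\hat v_t'=G'^\top q_t'/\sqrt{n'}$. Since $G'^\top\eta=\chi\tilde G^\top\iota$, Eq. (10) yields
$$Z-Z^\star=\Big(\sqrt{1-h}-\frac\chi{\sqrt{n'}}\Big)\tilde G^\top\iota+\sqrt h\,Z'+\Big(\frac{\|u\|}{\sqrt{n'}}-1\Big)Z''+\sum_{t>T_0}(\hat v_t'-v_t)\xi_t.$$
Each of the first three terms is a scalar times a vector that, given the scalar, is centered Gaussian with covariance $\preceq P_\perp$. Each scalar has expected absolute value $\lesssim\sqrt{T/n}$. Indeed, $\mathbb Eh\le T/n$, and $\chi^2$ and $\|u\|^2$ are chi-squared with between $n'-T$ and $n'$ degrees of freedom. By (F1), these terms contribute $\lesssim\Lambda\varepsilon$ to $\mathbb E\max_x|\langle\phi_x,Z-Z^\star\rangle|$.

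The last term lies in the range of $P_\perp$. Because $\xi$ is independent of $G'$, it contributes at most $\Lambda\,\mathbb E\|\hat v'-v\|_*$. The bound on $\hat v-v$ in Lemma 9 applies within the range of $P_\perp$, with $G'$, $n'$ and $v_{T_0+1},\dots,v_T$ in place of $G$, $n$ and $v_1,\dots,v_T$. Since $n'\ge n/2$, this contribution is also $\lesssim\Lambda\varepsilon$. Average over part I. ∎

### B.6 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* An informed agent can simulate any policy with $T-T_0$ queries after the warm start. When the policy requests a warm-start entry, the agent supplies the stored observation. It spends any unused queries at the end. The warm-start entries are independent of $Z$, so the simulation has the correct law, and the extra queries do not reduce either payoff. A randomized policy is an average of deterministic ones. Hence $\mathbb E\sup_\pi J(\pi)$ is at least the optimal expected payoff with $T-T_0$ queries.

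By the choice of $\hat\pi$,
$$J(\hat\pi)\ge\sup_\pi J(\pi)-2\sup_\pi|\hat J(\pi)-J(\pi)|.$$
Take expectations, apply Lemmas 1 and 2, and subtract from $\mathbb E\max_xf(x)$. ∎

*Proof of Corollary 4.* (i) Let $\hat\sigma^2$ be half the mean squared difference between the two copies in part I. It has law $\sigma^2\chi^2_{n+1}/(n+1)$, so $\mathbb E|\hat\sigma^2-\sigma^2|\lesssim\sigma^2/\sqrt N$. Since $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma$, we obtain $\Delta_R\lesssim\sigma\varepsilon$ and $\Delta_r\lesssim\sigma\varepsilon'$.

(ii) We use the unbiased variance estimator of [1] along the fixed order of the list:
$$\hat\sigma^2=\min_{t\le\min(M,n/2)}\ \frac n{n-t+1}\,\tilde\Sigma(\bar x_t\mid\bar x_{<t}).$$
The $t$-th term equals $\Sigma(\bar x_t\mid\bar x_{<t})$ times a variable with law $\chi^2_{n-t+1}/(n-t+1)$. Let $\zeta$ be the largest deviation of these variables from one. By (F6),
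$$\sigma^2(1-\zeta)\le\hat\sigma^2\le(\sigma^2+\underline\gamma)(1+\zeta).$$
By (F1), $\mathbb E|\hat\sigma^2-\sigma^2|\lesssim\underline\gamma+\sigma^2\sqrt{\log M/N}$. Theorem 3 now gives the first bound.

For the second bound, consider an informed policy with $t$ queries. It maximizes the posterior variance over unqueried entries for $t-1$ steps, and then queries the unqueried entry with the largest posterior mean. The successive largest variances are nonincreasing. By (F6), every unqueried entry therefore has variance at most $\gamma_t$ before the last step.

The regret is zero if a maximizer has already been queried. Otherwise it is at most twice the largest error of the posterior mean over unqueried entries. Thus (F1) gives $r_t^*\le2\sqrt{2\gamma_t\log2M}$.

Finally, $\rho_t$ is nondecreasing, so $T_0=\lfloor T/2\rfloor$ gives $\gamma_{T_0},\gamma_{T-T_0}\le3\gamma_T$. Also $\underline\gamma\le\gamma_T$ and $\varepsilon\le1$. ∎

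## C Proofs for Section 4.2

*Proof of Theorem 5.* The design has $M\ge T$ entries and $\log M\le\ell$. Corollary 4(i) bounds the loss in payoff relative to the best informed policy on the design. It remains to compare that policy with an arbitrary informed policy on $\mathfrak X$.

Simulate the latter by rounding each query, and the recommendation, to the design point of its cube. An unused copy of that point is always available. Let $\Omega$ be the largest change in $f$ caused by rounding, and let $D=\max f-\min f$. By assumption, $\mathbb E\Omega^2\le B^2/N$ and $\mathbb ED^2\le B^2$.

Given $f$, the chain rule bounds the Kullback–Leibler divergence between the original and simulated histories by $T\Omega^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt T\,\Omega/(2\sigma)$. The payoff at the unrounded inputs lies in an interval of length $D$, and rounding changes it by at most $\Omega$. The expected loss is thus at most
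$$\mathbb E\Big[\Omega+\frac{\sqrt T\,\Omega D}{2\sigma}\Big]\le\frac B{\sqrt N}+\frac{B^2}{2\sigma}\sqrt{\frac TN}.\qquad∎$$

## D Proofs for Section 4.3

*Proof of Theorem 6.* Rescale so that $\sigma=1$. We use two families of priors. The first gives the term $\varepsilon$ for both regrets, and the second gives $\varepsilon'$ for the best-sample simple regret. In each family, the excess regret is the difference between the informed payoff and the algorithm's payoff.

**First family.** Let $p=T-1$ and $\delta=\kappa/\sqrt N$, where $\kappa\le1/4$ is a small universal constant. There are $p$ *probes* and $M-p\ge M/2$ *targets*. For $\theta\sim\mathcal N(0,I_p)$, set
$$f(j)=\theta_j-b\ \text{ at probe }j,\qquad f(x)=\langle u_x,\theta\rangle\ \text{ at target }x.$$
Here $b$ is a large number. The vectors $u=(u_x)$ specify the prior, and we average over independent $u_x\sim\mathcal N(0,\delta^2I_p)$. Put $S=\delta\sqrt{p\log M}$.

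An informed policy queries all probes and forms the posterior mean $\bar\theta\sim\mathcal N(0,I_p/2)$. It then queries and recommends the target that maximizes $\langle u_x,\bar\theta\rangle$. Let $V_1(u)$ be its expected payoff. Given $\bar\theta$, these inner products are independent with law $\mathcal N(0,\delta^2\|\bar\theta\|^2)$. Hence $\mathbb EV_1(u)\ge c_1S$ for a universal $c_1>0$.

Let $V_2(u)$ be the expected positive part of the algorithm's payoff, for either payoff. Let $\Theta\in\mathbb R^{N\times p}$ contain the latent vectors of the training functions. Given $\Theta$ and the training data, the $u_x$ are independent Gaussians with means $\bar u_x$ and common covariance $(\delta^{-2}I+\Theta^\top\Theta)^{-1}$. Given $\Theta$ alone, $\bar u_x$ is centered Gaussian with covariance
$$\delta^2I-(\delta^{-2}I+\Theta^\top\Theta)^{-1}\preceq\delta^4\Theta^\top\Theta.$$
By (F1),
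$$\mathbb E\max_x|\langle\bar u_x,\theta\rangle|\le\delta^2\,\mathbb E\|\Theta\theta\|\sqrt{2\log2M}\le\kappa\delta\sqrt{2p\log2M}.$$

Now condition on $\Theta$, $\theta$, the training data, the online noise and the algorithm's random seed. The residuals $\langle u_x-\bar u_x,\theta\rangle$ are i.i.d. centered Gaussians with variance at most $\delta^2\|\theta\|^2$. The algorithm queries or recommends at most $2T+1$ targets. Each new target is selected using only the residuals of earlier ones. So, in order of first appearance and padded to length $2T+1$, the selected residuals are again i.i.d. with this law. Therefore
$$\mathbb EV_2(u)\le\kappa\delta\sqrt{2p\log2M}+\delta\sqrt{2p\log(4T+2)}+\mathbb E\max_j(\theta_j-b)_+.$$
This is at most $c_1S/2$ if $\kappa$ is small and $C_1$ and $b$ are large.

It remains to enforce the variance constraint. Let $\nu=\max_x\|u_x\|$. By (F1), $\mathbb E\nu\le\delta(\sqrt p+\sqrt{2\log2M})\le1/2$ for small $\kappa$, and $\operatorname{Var}\nu\le\delta^2$. When $\nu>1$ we have $\nu\le4(\nu-\mathbb E\nu)^2$, so $\mathbb E[\nu1_{\nu>1}]\le4\delta^2$. Since $V_2\ge0$ and $V_1\le\nu\sqrt{2\log2M}$,
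$$\mathbb E\big[(V_1-V_2)1_{\nu\le1}\big]\ge c_1S/2-4\delta^2\sqrt{2\log2M}\ge c_1S/4$$
for small $\kappa$. Some prior with all variances at most one therefore has excess regret at least $c_1S/4\gtrsim\varepsilon$.

**Second family.** Form $T$ disjoint blocks of $\lfloor M/T\rfloor$ inputs. Choose one *hidden* input uniformly and independently in each block. This choice specifies the prior: the hidden inputs have independent $\mathcal N(0,\tau^2)$ values, and $f=0$ elsewhere. Take $\tau^4=\log M/(4N)\le1/4$. An informed policy queries all hidden inputs and earns at least $c_2\tau\sqrt{\log T}$ for a universal $c_2>0$.

Let $\mathcal L$ be the set that the algorithm would query if the new function were identically zero, with the same training data, noise and seed. Then $|\mathcal L|\le2T$. If $\mathcal L$ contains no hidden input, the actual run coincides with this run and its payoff is zero.

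Fix a block, and consider the alternative law in which its hidden input has variance zero in the training functions. Under that law, $\mathcal L$ is independent of this hidden input, and contains it with probability at most $2T/\lfloor M/T\rfloor\le4T^2/M$. The likelihood ratio of the true law to the alternative has second moment
$$(1-\tau^4)^{-N/2}\le e^{N\tau^4}=M^{1/4}$$
under the alternative. By Cauchy–Schwarz and a union bound over blocks, $\mathcal L$ contains some hidden input with probability at most $2T^2M^{-3/8}$.

This event is independent of the values of the new function at the hidden inputs. The algorithm's expected payoff is therefore at most
$$2T^2M^{-3/8}\,\tau\sqrt{2\log2T}\le\tfrac12c_2\tau\sqrt{\log T}$$
for large $C_1$. Some choice of hidden inputs thus has excess regret $\gtrsim\tau\sqrt{\log T}\gtrsim\varepsilon'$. The larger of $\varepsilon$ and $\varepsilon'$ is at least half their sum, which completes the proof. ∎
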